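\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\FER}{P_\mathsf{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defn}{\triangleq}
\newcommand{\T}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}

\title{Spatial Coupling in Three and Four Dimensions Beats the Viterbi Exponent Near Capacity With Linear-Time Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct multidimensional spatially coupled low-density parity-check codes whose error exponent per constraint length depends weakly, or not at all, on the gap $\delta$ to capacity. The code bits fill a box in $\mathbb Z^d$, and constraint length $K$ means that each parity check fits in a cube of $K$ bits. For $d=1$, the frame error rate is at least $\exp(-O(\delta K))$ under any decoder. For every small $\delta$ and all $K\ge K_0(\delta)$, we achieve $\exp(-cK/\ln(1/\delta))$ for $d=3$ and $\exp(-cK)$ for $d\ge4$, with $c>0$ independent of $\delta$. The last bound is optimal up to the value of $c$. One code serves all binary-input memoryless symmetric channels of a given capacity. The decoder uses a sliding window and runs in time linear in the block length, with a cost per bit that is independent of $K$. It is not belief propagation, and this cost grows rapidly as $\delta\to0$.
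\end{abstract}

\section{Introduction}

Spatially coupled low-density parity-check (SC-LDPC) codes~\cite{Jime99,Lent10} approach capacity with parity checks that involve only nearby bits. Under belief propagation (BP) decoding, this is known for the binary erasure channel (BEC)~\cite{Kude11} and for all binary-input memoryless symmetric (BMS) channels~\cite{Kude13}. These results let the constraint length grow without bound. They do not say how large it must be for a given error rate.

Finite-length scaling laws address this question. Olmos and Urbanke~\cite{Olmo15} predicted the frame error rate (FER) of a coupled chain over the BEC from the time at which an Ornstein-Uhlenbeck process first hits zero. Sokolovskii, Br\"annstr\"om, and Graell i Amat~\cite{Soko19} observed that a terminated chain fails only if both of its decoding waves stop, and obtained a much more accurate prediction; see~\cite{Soko20,Qiu26} for later developments. The geometry of the decoding front thus affects the error exponent: two waves double it. Both predictions are heuristic, and in both the exponent vanishes quadratically at the threshold.

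For a chain, some such loss is unavoidable. Even under maximum-likelihood (ML) decoding, the exponent of convolutional codes per constraint length vanishes linearly at capacity~\cite{Vite67,Forn74}. Concatenated and expander codes reach capacity with efficient decoding~\cite{Forn66,Barg02,Wang09}, but their exponent per block length is subject to the sphere-packing bound and also vanishes. Coupling in several dimensions was considered in~\cite{Ohas13}. Recent work treats its threshold on the BEC~\cite{Kasa26} and its short cycles~\cite{Tanr26}, but not its error exponent.

In this paper, we show that a change of geometry can remove the loss altogether, on every BMS channel and with linear-time decoding. At gap $\delta$ to capacity, and for constraint lengths that are large enough in terms of $\delta$, we achieve an exponent of order $1/\ln(1/\delta)$ in three dimensions and of order one in four or more dimensions (Theorem~\ref{thm:main}). No code has an exponent of larger order than one, and no chain has an exponent of larger order than $\delta$ (Theorem~\ref{thm:converse}). The codes are designed for this purpose, and we make no claim about BP decoding of regular ensembles. Their degrees depend on $\delta$, and the decoder searches exhaustively over component words whose size depends on $\delta$.

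Several ingredients are known. The comparison of the boundary of a region with the noise inside it is that of Imry and Ma~\cite{Imry75}. Checks that serve both an earlier and a later block appear in staircase codes~\cite{Smit12}, and many short codes share incremental redundancy in~\cite{Wang17}. Joining fixed-size codes through an expander follows~\cite{Sips96,Barg02}. The converse adapts arguments from~\cite{Vite67,Brav10}. The main new step is to bound the harm that a wrongly decoded component does to the wave by the log-probability of its error, uniformly over the size of the error. In three dimensions, this is achieved by a coupling whose strength \emph{doubles} with each unit of distance.

\section{Preliminaries}
\label{sec:preliminaries}

We say that a binary linear code is \emph{$d$-dimensional with constraint length at most $K$} if its $n$ bits are indexed by the points of a box in $\mathbb Z^d$ and it is defined by parity checks that are each supported in a cube of at most $K$ points. All $n$ bits are transmitted, so there are no punctured or state bits. For $d=1$, $K$ is the width of the band of the parity-check matrix. We write $\FER$ for the FER and $[M]\defn\{1,\dots,M\}$. Capacity is measured in bits.

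For a BMS channel $W$ with input $x$ and output $y$, let
\[
\lambda\defn\log_2\frac{W(y|x)}{W(y|x\oplus1)},\qquad Z\defn\log_2(1+2^{-\lambda}).
\]
The law of $\lambda\in(-\infty,\infty]$ does not depend on $x$. The capacity of $W$ is $1-\E Z$, and
\begin{equation}
Z\ge0,\qquad \E\,2^{Z}\le2.
\label{eq:Z}
\end{equation}

\subsection{Dependence on the Constraint Length in~\cite{Soko19}}

The chain in~\cite{Soko19} has $N$ bits of degree $d_\mathsf{v}$ per position, so $K=d_\mathsf{v}N$. Its predicted FER is $1-(1+\tau/\mu_0)\mathrm e^{-\tau/\mu_0}$, where $\tau$ is the duration of the steady state and $\mu_0$ is the mean lifetime of one wave. At erasure probability $\epsilon$ below the threshold $\epsilon^*$, the model gives $\ln\mu_0\sim N\gamma^2(\epsilon^*-\epsilon)^2/(2\nu)$, where $\gamma$ and $\nu$ are scaling parameters. For a fixed chain length and large $N$, the prediction is therefore
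\begin{equation}
-\ln\FER\approx \frac{\gamma^2}{d_\mathsf{v}\nu}\,(\epsilon^*-\epsilon)^2K.
\label{eq:old}
\end{equation}
We use~\eqref{eq:old} only for comparison.

\subsection{Three Standard Tools}
\label{sse:tools}

\emph{Expanders.} For all $\Delta\ge3$ and $M$, there are permutations $\pi_1,\dots,\pi_\Delta$ of $[M]$ such that the operator $(P\phi)(m)\defn\Delta^{-1}\sum_i\phi(\pi_i(m))$ has $\ell^2$ norm at most $2/\sqrt\Delta$ on functions of mean zero~\cite{Marc18}. Let $\phi:[M]\to[0,1]$ have mean $\bar\phi$, and let $S\in\{P,P^\T,P^\T P\}$. Chebyshev's inequality gives
\begin{equation}
\bigl|\{m:(S\phi)(m)>\bar\phi+\zeta\}\bigr|\le\frac{4M}{\Delta\zeta^2}.
\label{eq:sampler}
\end{equation}

\emph{Clean-up codes.} For every $\sigma>0$ there are $\eta>0$ and an integer $\Delta'$ with the following property~\cite{Sips96}. For all large lengths divisible by $\Delta'$, there is a binary LDPC code of rate at least $1-\sigma$ that corrects any fraction $\eta$ of errors in linear time. Its degrees are bounded in terms of $\sigma$.

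\emph{Quantization.} Given $C$ and $\sigma>0$, there is a finite set $\mathcal W$ of BMS channels with finite output alphabets and capacity at least $C-\sigma$, such that the receiver can degrade any BMS channel of capacity at least $C$ to a member of $\mathcal W$ (cf.~\cite{Hass14}). To see this, view the channel as a mixture of binary symmetric channels. Add noise to round each crossover probability up to a multiple of $1/(2m)$. Then erase outputs to round the mixture weights of the crossover probabilities below $1/2$ down to multiples of $1/m^2$. The capacity loss tends to zero uniformly as $m\to\infty$.

\section{Improved Scaling With the Constraint Length}
\label{sec:construction}

Define
\[
E_d(\delta)\defn
\begin{cases}
\delta^{3-d}/\ln(1/\delta), & d=1,2,3,\\
1, & d\ge4.
\end{cases}
\]

\begin{theorem}
\label{thm:main}
Fix $d\ge1$ and $C\in(0,1)$. There are $c,\delta_0>0$, depending only on $d$ and $C$, such that for every $\delta\in(0,\delta_0]$ there are $K_0$ and $D$ with the following property. For every $K\ge K_0$ there is an infinite family of $d$-dimensional codes with constraint length at most $K$, rate at least $C-\delta$, and all node degrees at most $D$. The shortest has length at most $(2^{d+3}/\delta)^dK$. On every BMS channel of capacity at least $C$, the member of length $n$ satisfies
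\begin{equation}
\FER\le n\exp\bigl(-c\,E_d(\delta)\,K\bigr)
\label{eq:main}
\end{equation}
for every transmitted codeword, under a randomized decoder that knows the channel and uses at most $Dn$ operations.
\end{theorem}

For the shortest code and large $K$, the factor $n$ can be dropped by halving $c$. For $d=1$ we recover the quadratic order of~\eqref{eq:old} up to a logarithm. The cases of interest are $d\ge3$.

The motivation for the construction is as follows, for $d=3$. Consider a planar code with $k$ bits per site, which we call a \emph{sheet}. An error pattern on $s$ sites meets at least of the order of $k\sqrt s$ more checks than its area accounts for, namely those that straddle its boundary. The noise on these sites has standard deviation of order $\sqrt{ks}$. An error thus requires about $\sqrt k$ standard deviations, whatever $s$ and $\delta$ are.

Exhaustive decoding of a sheet takes time exponential in $k$, so we keep $k$ fixed and superpose $M$ sheets. To reach an FER of $\mathrm e^{-ckM}$, the code must survive the failure of a constant fraction of them. An outer code of redundancy $\delta$ cannot do this. We therefore couple the sheets along the third axis and use the same checks twice: first to decode a later sheet, and then to repair earlier ones.

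The difficulty is that a sheet that is wrong on $s$ sites spoils of the order of $ks$ later checks, whereas the surplus of a later sheet is only of order $k\sqrt s$. We resolve it by releasing the coupling in doubling instalments. Each instalment is small enough for the next position to decode. Once that position has decoded, it helps to shrink the earlier errors, which makes the following instalment safe.

\subsection{Parameters}

Let $p\defn d-1$ and $h_0\defn1-C$. Let $\sigma$ be the power of two in $(2^{-d-3}\delta,2^{-d-2}\delta]$, and let $\bar\kappa$ be the power of two in $(h_0/4,h_0/2]$. Take $\delta_0\le1/2$ so small that $\sigma\le\bar\kappa$ and $h_0+3\sigma\le1$. Put $h\defn h_0+\sigma$. The decoder first degrades the channel to a member of $\mathcal W$, so from now on $\E Z\le h$.

The checks have \emph{levels} $j=0,\dots,J$ with densities $\kappa_j$.
\begin{enumerate}
\item For $d\le3$, let $J\defn\log_2(2\bar\kappa/\sigma)$ and $\kappa_j\defn2^{j-1}\sigma$ for $j\in[J]$.
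\item For $d\ge4$, let $J\defn1$ and $\kappa_1\defn\bar\kappa$.
\end{enumerate}
In both cases $\kappa_J=\bar\kappa$ and $\sum_{j\ge1}\kappa_j\le h_0$. Let $r$ be the multiple of $\sigma$ in $[h+\sigma,h+2\sigma)$, and put $\kappa_0\defn r-\sum_{j\ge1}\kappa_j$.

Let $\mu\defn\sigma^2$ for $d=1$, $\mu\defn\sigma h_0$ for $d=2$, and $\mu\defn h_0^3$ for $d\ge3$. With $\eta$ and $\Delta'$ from Section~\ref{sse:tools}, set
\begin{equation}
q\defn\frac{2^{p+2}}{\bar\kappa},\quad
\alpha\defn\frac{\mu}{2^{p+4}q},\quad
\zeta\defn\min\Bigl\{\eta,\frac{\sigma}{32q}\Bigr\}.
\label{eq:constants}
\end{equation}
Note that the integer $q$ does not depend on $\delta$.

The set of \emph{sites} is $\Lambda\defn\{1,\dots,1/\sigma\}^p$. For $A\subseteq\Lambda$, put $A^+\defn A-\{0,1\}^p$. The points of $\Lambda^+$ are called \emph{locations}. Location $z$ \emph{touches} the sites in $z+\{0,1\}^p$, so $A^+$ consists of the locations that touch $A$. For $p=0$ there is one site and one location.

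Finally, fix an integer $\Delta\ge12J|\Lambda^+|/\zeta^3$, and let $k$ be a large multiple of $\Delta^q\Delta'/\sigma$, to be chosen in Section~\ref{sec:analysis}. None of these parameters depends on $K$ or $n$.

\subsection{The Code}
\label{sse:code}

A sheet is a word $x$ with $k$ bits at each site. We write $x[z]$ for its restriction to the sites touched by $z$. The code has $L\ge J/\sigma$ positions, and position $t\in[L]$ holds $M$ sheets $x_{t,m}$, $m\in[M]$. The chain is terminated by setting $x_{t,m}=0$ for $t\notin[L]$.

For every $t\in[L+J]$, $m\in[M]$, level $j$, index $i\in[\Delta]^q$, and location $z$, we impose the \emph{bundle} of $\beta_j\defn\kappa_jk/\Delta^q$ binary checks
\begin{equation}
H_{j,i,0,z}\,x_{t,m}[z]+\sum_{s=1}^qH_{j,i,s,z}\,x_{t-j,\pi_{i_s}(m)}[z]=0.
\label{eq:bundle}
\end{equation}
The sum is omitted for $j=0$. The binary matrices $H_{j,i,s,z}$ do not depend on $t$ or $m$, and are chosen in Lemma~\ref{lem:sheet}. In addition, the $kM$ bits with a given position and site must form a word of the clean-up code.

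We call $(j,i,s,z)$ a \emph{port} of \emph{weight} $\beta_j$. It is an \emph{own} port if $s=0$ and a \emph{forward} port otherwise. Since the $\pi_i$ are permutations, each port of each sheet occurs in exactly one bundle. At each location, the own ports of a sheet have total weight $rk$, and its forward ports of level $j\ge1$ have total weight $q\kappa_jk$.

The length is $n=LM|\Lambda|k$. Counting checks shows that the rate is at least
\[
1-r(1+J/L)(1+\sigma)^p-\sigma\ge C-2^{d+2}\sigma\ge C-\delta .
\]

To place the code in $\mathbb Z^d$, let $u$ be a large multiple of $k$ and take $M=J^pu^d/k$. Give each pair of a position and a site a box of size $u\times Ju\times\dots\times Ju$, which holds exactly $kM$ bits, and arrange these boxes in the natural order. A check spans at most $J+1$ positions, and at most two sites in each other direction. It therefore fits in a cube of volume
\begin{equation}
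(2Ju)^d=2^dJkM.
\label{eq:K}
\end{equation}
Given a large $K$, we take the largest $u$ for which~\eqref{eq:K} is at most $K$. Then $kM\ge K/(4^dJ)$. For $L=J/\sigma$, the length is $JkM\sigma^{-d}\le(2^{d+3}/\delta)^dK$.

\subsection{The Decoder}
\label{sse:decoder}

Each sheet is estimated $J$ times, at \emph{ages} $a=0,\dots,J-1$. Sheets outside $[L]$ are known. The \emph{target} of a port is the sum of the other terms of its bundle~\eqref{eq:bundle}, evaluated on the following estimates.
\begin{enumerate}
\item An own port of level $j\ge1$ at position $t$ uses the age-$(j-1)$ estimates of position $t-j$. The target of a level-$0$ port is zero.
\item A forward port uses age-$0$ estimates only.
\end{enumerate}
Each target is thus computed once and never revised. A port is \emph{wrong} if its target differs from the value $Hx[z]$ of the transmitted sheet.

The ports \emph{active} at age $a$ are the own ports and the forward ports of level at most $a$. The age-$a$ estimate of a sheet with channel output $y$ is any word $x'$ that maximizes
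\begin{equation}
\log_2W(y|x')-\sum_{\text{active ports}}\beta_j\one\{H_{j,i,s,z}\,x'[z]\ne\text{target}\}.
\label{eq:score}
\end{equation}

At step $t=1,\dots,L+J$, the decoder computes the age-$0$ estimates of position $t$, and then the age-$a$ estimates of position $t-a$ for $1\le a<J$. All the required targets are available at that moment. It then \emph{finalizes} position $t-J$ as follows. For each sheet and each site $v$, it finds the value of $x[v]$ that agrees with the most level-$J$ forward targets at location $v$, and keeps the $k$ bits at site $v$. Finally, it runs the clean-up decoder at each site.

The node degrees and the work per sheet are bounded in terms of $d$, $C$, and $\delta$. It remains to prove~\eqref{eq:main}.

\section{Analysis of the Decoding Wave}
\label{sec:analysis}

\subsection{The Surplus of a Region}

Put $f_a\defn q\sum_{j=1}^a\kappa_j$. The \emph{surplus} of a nonempty set $A\subseteq\Lambda$ at age $a$ is
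\[
g_a(A)\defn(r+f_a)|A^+|-h|A|=g_0(A)+f_a|A^+|.
\]
Thus the active ports located in $A^+$ have total weight $kg_a(A)+kh|A|$.

\begin{lemma}
\label{lem:geometry}
For nonempty $A,B\subseteq\Lambda$ and $0\le a<J$, we have $g_0(A)\ge\sigma|A^+|$, $g_a(A)^2\ge\mu|A|$, and
\begin{equation}
\kappa_{a+1}\,|A^+\cap B^+|\le\frac{2^p}{\mu}\,g_0(A)\,\frac{g_a(B)^2}{|B|}.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $r\ge h+\sigma$, we have $g_0(A)\ge\sigma|A^+|+h_0(|A^+|-|A|)$. This proves the first claim, and the second for $d=1$.

Let $p\ge1$. By the Loomis-Whitney inequality~\cite{Loom49}, there is a coordinate direction in which at least $|A|^{1-1/p}$ lattice lines meet $A$. Each of these lines contains a point of $A^+\setminus A$. Hence
\begin{equation}
g_0(A)\ge\sigma|A|+h_0|A|^{1-1/p}.
\label{eq:iso}
\end{equation}
For $d=2$, the square of the right-hand side is at least $\sigma h_0|A|$. For $d\ge3$, it is at least $h_0^2|A|$. The second claim follows.

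To prove~\eqref{eq:key}, note that $|A^+\cap B^+|\le2^p\min\{|A|,|B|\}$. If $d\le3$, then $\sigma+f_a\ge2^a\sigma=\kappa_{a+1}$, so $g_a(B)\ge\kappa_{a+1}|B|$. Together with the second claim, this gives
\[
g_0(A)\frac{g_a(B)^2}{|B|}\ge\kappa_{a+1}\,g_0(A)\,g_a(B)\ge\kappa_{a+1}\,\mu\sqrt{|A||B|}.
\]
If $d\ge4$, then~\eqref{eq:iso} gives
\[
g_0(A)\frac{g_0(B)^2}{|B|}\ge h_0^3|A|^{2/3}|B|^{1/3},
\]
and $\kappa_1\le1$. In both cases~\eqref{eq:key} follows.
\end{IEEEproof}

The left-hand side of~\eqref{eq:key} measures the checks that an error on $B$ spoils for a later region $A$. The next lemma shows that the last factor on the right controls the probability of that error.

\subsection{Errors of a Single Sheet}

For an error pattern $e$ on a sheet, let $\lambda(e)$ be the sum of the variables $\lambda$ over the bits where $e$ equals one. Let $w_a(e)$ be the total weight of the ports that are active at age $a$ and satisfy $He[z]\ne0$. The \emph{support} of $e$ is the set of sites at which it is nonzero. We call a nonempty set $A$ \emph{$a$-dangerous} for the sheet if some $e$ with support $A$ satisfies
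\begin{equation}
\lambda(e)+w_a(e)\le kg_a(A)/4.
\label{eq:dangerous}
\end{equation}
The \emph{cost} of the sheet is
\[
X\defn\max\bigl\{g_a(A)^2/|A|:\ 0\le a<J,\ A\text{ is $a$-dangerous}\bigr\},
\]
with $X\defn0$ if there is no dangerous set. By Lemma~\ref{lem:geometry}, either $X=0$ or $X\ge\mu$. Once the matrices are fixed, $X$ depends only on the channel noise on that sheet. The costs $X_{t,m}$ are therefore independent and identically distributed.

\begin{lemma}
\label{lem:sheet}
There is $c_1>0$, depending only on $d$ and $C$, such that for all large multiples $k$ of $\Delta^q\Delta'/\sigma$ the matrices can be chosen with the following properties.
\begin{enumerate}
\item $\E\,\mathrm e^{c_1kX}\le2$ for every channel in $\mathcal W$.
\item At every location $z$, every nonzero $e[z]$ satisfies $He[z]\ne0$ for more than half of the level-$J$ forward ports.
\end{enumerate}
\end{lemma}

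\begin{IEEEproof}
Draw all matrix entries independently and uniformly. Let $\Pi$ be the number of ports of a sheet, which does not depend on $k$. Fix a channel in $\mathcal W$, a set $A$, and an age $a$, and write $g=g_a(A)$.

If $e$ has support $A$, then $e[z]\ne0$ for all $z\in A^+$. For a port of weight $\beta$ at such a location, $He[z]$ is uniform, so the mean of $2^{-\beta\one\{He[z]\ne0\}}$ is at most $2^{1-\beta}$. Different ports are independent. Hence
\[
\E_H\,2^{-w_a(e)}\le2^{\Pi-kg-kh|A|}.
\]
Moreover, $\sum_e2^{-\lambda(e)}\le2^I$, where $I$ is the sum of the variables $Z$ over the $k|A|$ bits in $A$. By Markov's inequality, the conditional probability given the noise that $A$ is $a$-dangerous is at most $2^{\Pi+I-kh|A|-3kg/4}$. The unconditional probability is thus at most
\begin{equation}
\Pr\{I\ge kh|A|+kg/2\}+2^{\Pi-kg/4}.
\label{eq:twoterms}
\end{equation}

By~\eqref{eq:Z} and $\E Z\le h$, there is an absolute constant $b\ge1$ such that $\E\,\mathrm e^{\theta(Z-h)}\le\mathrm e^{b\theta^2}$ for $0\le\theta\le1/2$. Also $g/|A|\le\Gamma\defn2^p(1+q)$. The Chernoff bound with $\theta=g/(4b\Gamma|A|)$ shows that the first term of~\eqref{eq:twoterms} is at most $\exp(-kg^2/(16b\Gamma|A|))$. In the second term we use $g\ge g^2/(\Gamma|A|)$. With $c_1\defn1/(32b\Gamma)$, the sum~\eqref{eq:twoterms} is at most
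\[
2^{\Pi+1}\exp(-2c_1kg^2/|A|).
\]

Now consider the following function of the matrices:
\[
Q\defn\sum_{W\in\mathcal W}\sum_{A,a}\mathrm e^{c_1kg_a(A)^2/|A|}\Pr\{A\text{ is $a$-dangerous}\mid H\}.
\]
Its mean is at most $|\mathcal W|J\,2^{|\Lambda|+\Pi+1}\mathrm e^{-c_1k\mu}$, which tends to zero as $k\to\infty$. Since $\E\,\mathrm e^{c_1kX}\le1+Q$, the first property holds with probability tending to one.

The level-$J$ forward ports at a location have equal weights, which sum to $q\bar\kappa k=2^{p+2}k$. By a union bound over $z$, $e[z]$, and sets of ports, the second property fails with probability at most $|\Lambda^+|\,2^{2^pk}\,2^\Pi\,2^{-2^{p+1}k}$. This also tends to zero.
\end{IEEEproof}

We now fix such a $k\ge2J/(c_1\alpha)$ and such matrices. The next lemma allows the wrong ports to depend on the noise in an arbitrary way.

\begin{lemma}
\label{lem:robust}
Suppose that the error of the age-$a$ estimate of a sheet has support $A\ne\emptyset$, and that the wrong active ports located in $A^+$ have total weight at most $kg_a(A)/8$. Then $A$ is $a$-dangerous.
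\end{lemma}

\begin{IEEEproof}
Let $x$ be the transmitted sheet and $x+e$ its estimate. Consider the increase of the penalty in~\eqref{eq:score} when $x$ is replaced by $x+e$. Ports outside $A^+$ contribute nothing. A port of weight $\beta$ that is not wrong contributes $\beta\one\{He[z]\ne0\}$. A wrong port contributes at least $-\beta\ge\beta\one\{He[z]\ne0\}-2\beta$. The penalty therefore increases by at least $w_a(e)-kg_a(A)/4$, while the log-likelihood decreases by $\lambda(e)$. Since $x+e$ is a maximizer,~\eqref{eq:dangerous} holds.
\end{IEEEproof}

\subsection{Propagation of the Wave}

\begin{lemma}
\label{lem:wave}
If the costs of the sheets in any $J$ consecutive positions sum to at most $\alpha M$, then the decoder recovers the transmitted codeword.
\end{lemma}

\begin{IEEEproof}
Consider the complete run of the decoder. Let $\psi_t(m)$ indicate that the age-$0$ estimate of sheet $(t,m)$ is incorrect. Let $\phi_{t,a,z}(m)$ indicate that its age-$a$ estimate is incorrect at some site touched by $z$. These functions vanish for $t\notin[L]$.

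Call sheet $(t,m)$ \emph{regular} if, for all $j\in[J]$ and $z\in\Lambda^+$, each of the functions
\[
P\phi_{t-j,j-1,z},\qquad P^\T\psi_{t+j},\qquad P^\T P\psi_t
\]
exceeds its mean by at most $\zeta$ at $m$. There are at most $3J|\Lambda^+|$ such functions. By~\eqref{eq:sampler} and the choice of $\Delta$, each position has at most $\zeta M$ irregular sheets, whatever the estimates are.

We prove the following statement by induction on $t\in[L]$.

\smallskip
\noindent$(S_t)$ \emph{For each regular sheet at position $t$ and each nonempty $A\subseteq\Lambda$, the wrong own ports located in $A^+$ have total weight at most $kg_0(A)/8$.}
\smallskip

We first record two consequences. If $(S_t)$ holds, then by Lemma~\ref{lem:robust} every regular sheet with $\psi_t(m)=1$ has cost at least $\mu$. Hence
\begin{equation}
\bar\psi_t\le\alpha/\mu+\zeta.
\label{eq:first}
\end{equation}

Next, consider the forward port $(j,i,s,z)$ of sheet $(t,m)$. The other terms of its bundle come from sheet $\pi_{i_s}^{-1}(m)$ at position $t+j$ and from the sheets $\pi_{i_{s'}}\pi_{i_s}^{-1}(m)$, $s'\ne s$, at position $t$. Suppose that $(t,m)$ is regular and that~\eqref{eq:first} holds at positions $t$ and $t+j$. Averaging over $i\in[\Delta]^q$, we see that at every location the fraction of its level-$j$ forward ports that are wrong is at most
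\begin{align}
&(P^\T\psi_{t+j})(m)+(q-1)(P^\T P\psi_t)(m)\nonumber\\
&\qquad\le q(\alpha/\mu+2\zeta)\le1/8.
\label{eq:forward}
\end{align}

Now assume $(S_{t'})$ for all $1\le t'<t$. Take a regular sheet $(t-j,m')$ with $j\in[J]$ and $t-j\ge1$, and let $B$ be the support of the error of its age-$(j-1)$ estimate. The forward ports used in this estimate involve only positions $t-j,\dots,t-1$, so~\eqref{eq:forward} applies to them. If $B\ne\emptyset$, then by $(S_{t-j})$ and~\eqref{eq:forward} the wrong active ports in $B^+$ have weight at most
\[
kg_0(B)/8+kf_{j-1}|B^+|/8=kg_{j-1}(B)/8.
\]
By Lemma~\ref{lem:robust}, $B$ is $(j-1)$-dangerous. Thus~\eqref{eq:key} gives, for every nonempty $A$,
\begin{equation}
\kappa_j|A^+\cap B^+|\le\frac{2^p}{\mu}\,g_0(A)\,X_{t-j,m'}.
\label{eq:damage}
\end{equation}
This also holds if $B=\emptyset$. For irregular sheets we use $|A^+\cap B^+|\le|A^+|$. Averaging over $m'$, summing over $j$, and using $\sum_{j\ge1}\kappa_j\le1$ and the hypothesis on the costs, we obtain
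\[
\sum_{j=1}^J\kappa_j\sum_{z\in A^+}\bar\phi_{t-j,j-1,z}\le\frac{2^p\alpha}{\mu}\,g_0(A)+\zeta|A^+|.
\]

An own port at $z$ is wrong only if one of the $q$ estimates in its target is incorrect at a site touched by $z$. For a regular sheet $(t,m)$, the wrong own ports in $A^+$ therefore have weight at most
\begin{align*}
&kq\sum_{j=1}^J\kappa_j\sum_{z\in A^+}(P\phi_{t-j,j-1,z})(m)\\
&\qquad\le kq\Bigl(\frac{2^p\alpha}{\mu}\,g_0(A)+2\zeta|A^+|\Bigr)\le\frac{kg_0(A)}{8}.
\end{align*}
The last step uses~\eqref{eq:constants} and $g_0(A)\ge\sigma|A^+|$. This proves $(S_t)$.

It follows that~\eqref{eq:forward} holds with $j=J$ for every regular sheet. At each location, the transmitted value agrees with at least $7/8$ of the level-$J$ forward targets. By the second property in Lemma~\ref{lem:sheet}, any other value agrees with at most $1/2+1/8$ of them. Finalization therefore recovers every regular sheet. At each position and site, at most a fraction $\zeta\le\eta$ of the bits remains incorrect, and the clean-up decoder corrects them.
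\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sheet} and independence, the costs in $J$ given positions sum to more than $\alpha M$ with probability at most
\[
2^{JM}\mathrm e^{-c_1\alpha kM}\le\mathrm e^{-c_1\alpha kM/2}.
\]
There are at most $L\le n$ windows of $J$ consecutive positions in $[L]$, and $kM\ge K/(4^dJ)$. By Lemma~\ref{lem:wave},
\[
\FER\le n\exp\Bigl(-\frac{c_1}{2^{p+5}\,4^d\,q}\cdot\frac{\mu}{J}\cdot K\Bigr).
\]
The constants $c_1$ and $q$ depend only on $d$ and $C$. By the definitions of $\mu$ and $J$, the ratio $\mu/J$ is at least $E_d(\delta)$ times another such constant. The remaining claims were verified in Sections~\ref{sse:code} and~\ref{sse:decoder}.
\end{IEEEproof}

\section{Comparison With the Best Possible Scaling}
\label{sec:converse}

In this section, $\FER$ is averaged over the codewords.

\begin{theorem}
\label{thm:converse}
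Let $W$ be a BMS channel of capacity $C\in(0,1)$, and let $\omega\defn\int\min\{W(y|0),W(y|1)\}\,\mathrm dy>0$. Consider any $d$-dimensional code of length $n$, rate $R>0$, and constraint length at most $K\in\mathbb N$, with any decoder.
\begin{enumerate}
\item We have $\FER\ge\frac12\,\omega^{(1+d/R)^dK}$.
\item There is a constant $c'$, depending only on $W$, such that $\FER\ge\mathrm e^{-c'\delta K}$ whenever $d=1$, $0<\delta\le C/3$, $R\ge C-\delta$, $K\ge c'/\delta$, and $n\ge K/\delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The FER is at least the ML error probability of any linear subcode, since we may reveal the coset of that subcode to the decoder.

1) Let $w=\lfloor K^{1/d}\rfloor$ and $a=\lfloor d/R\rfloor+1$. In each coordinate, mark the last $w$ values of every period of $aw$ values. The bits with a marked coordinate form a fraction at most $d/a<R$, so some nonzero codeword vanishes on them. The other bits split into boxes of volume at most $a^dK$, and no check meets two of these boxes. Restricting the codeword to a suitable box gives a nonzero codeword of weight at most $a^dK$. The subcode that it generates has error probability at least $\frac12\omega^{a^dK}$.

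2) Cut the bits into $\lfloor\delta n/K\rfloor$ intervals of nearly equal lengths, which lie between $K/(2\delta)$ and $3K/\delta$. Set the last $K$ bits of each interval to zero. The resulting subcode has dimension at least $(C-2\delta)n$ and is a direct sum of codes on the intervals. One of them, of length $\ell$, has rate at least $C-2\delta$.

Put $\rho=3\delta/C$ and
\[
W'(y|x)\defn(1-\rho)W(y|x)+\frac{\rho}{\omega}\min\{W(y|0),W(y|1)\}.
\]
By convexity, this BMS channel has capacity at most $C-3\delta$. By~\eqref{eq:Z}, its information density has variance bounded by an absolute constant. Wolfowitz's strong converse~\cite{Wolf57} then bounds the probability of correct decoding over $W'$ by $O(1/(\ell\delta^2))+2^{-\ell\delta/2}$. This is at most $1/2$ when $\delta K$ is large.

For each input, the relative entropy of $W'$ with respect to $W$ is at most their $\chi^2$ divergence, which is at most $\rho^2/\omega$. Data processing applied to the error event gives
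\[
\tfrac12\ln(1/\FER)-\ln2\le\frac{\ell\rho^2}{\omega}\le\frac{27\,\delta K}{C^2\omega},
\]
which proves the claim.
\end{IEEEproof}

For $d\ge4$, Theorem~\ref{thm:main} is thus optimal in order among all codes and decoders. For $d=3$, it is within a factor $O(\ln(1/\delta))$ of the optimum, and it exceeds the exponent of every chain by a factor of order $1/(\delta\ln(1/\delta))$. If complexity is ignored, two dimensions already suffice.

\begin{proposition}
\label{prop:ml}
Fix $d\ge2$ and $C\in(0,1)$. There is $c>0$ such that, for every small $\delta$ and infinitely many $K$, some $d$-dimensional code of constraint length at most $K$ and rate at least $C-\delta$ has $\FER\le2\mathrm e^{-cK}$ under ML decoding on every BMS channel of capacity at least $C$. The code need not have bounded degrees.
\end{proposition}

\begin{IEEEproof}
Use the parameters for dimension $d+1$, so that $p=d$ and $\mu=h_0^3$. Apply Lemma~\ref{lem:sheet} with $k$ a large $d$-th power. Take a single sheet, subject to $Hx[z]=0$ for all own ports. Its rate is at least $1-r(1+\sigma)^d\ge C-\delta$, and its constraint length is at most $K=2^dk$. An ML error on the degraded channel gives a nonzero $e$ with $\lambda(e)\le0$ and $w_0(e)=0$, so $X\ge\mu$. This has probability at most $2\mathrm e^{-c_1\mu k}$.
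\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We showed that the vanishing of the error exponent per constraint length at capacity is a property of chains and not of spatial coupling in general. On every BMS channel, linear-time decoding attains an exponent of optimal order in four or more dimensions, and comes within a logarithm of it in three. The gain is in the reach of the parity checks. It is not a gain in block length, which is of order $K/\delta^d$ for our shortest codes, so the sphere-packing bound is respected.

We did not remove the logarithm in three dimensions, and we do not know whether the two-dimensional exponent of Proposition~\ref{prop:ml} can be attained efficiently on general channels. The cost per bit of our decoder is at least exponential in $1/\delta$. Reaching the same exponents on general channels with a cost polynomial in $1/\delta$ would be needed before the construction could be used in practice.

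\end{document}
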